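\documentclass[aps,pre,onecolumn,11pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Toggle Langevin Machine:\\ Exact Boltzmann Sampling with Threshold Neurons,\\ Gaussian Noise and Delayed Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network is introduced in which the binary state of a neuron is toggled whenever its membrane potential, driven by differentiable Gaussian noise, rises through a threshold. If the synaptic step response and the noise covariance add up to a constant symmetric matrix, the network preserves a Boltzmann distribution exactly and converges to it from every initial state. For sufficiently smooth synaptic kernels with symmetric total weights and arbitrary delays, this relation can be met with a finite self-interaction and correlated noise. The relation is also necessary if, for all biases, one distribution is to be preserved by all update schedules. For smooth kernels of finite duration, bounded degree, bounded parameters and toggle probability one half, the autocorrelation time of every observable is at most a constant times one plus that of Gibbs sampling. The constant does not depend on the size of the network. Refractory periods are not treated.
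\end{abstract}
\maketitle

\section{Introduction}

Neuromorphic hardware provides many noisy units that run in parallel and without a clock. A long-standing aim is to let these units sample the distribution of a Boltzmann machine~\cite{Ackley},
\begin{equation}\label{eq:pi}
\pi(z)\propto\exp\left[\tfrac12 z\cdot Wz+b\cdot z\right],\qquad z\in\{0,1\}^N,
\end{equation}
where $W$ is symmetric with zero diagonal. Three features of the hardware stand in the way. The noise is Gaussian. A neuron only compares its potential with a threshold. Its state reaches other neurons late and in filtered form, as a postsynaptic potential (PSP).

The neural sampler of Buesing et al.~\cite{Buesing}, generalized in~\cite{Stewart}, is exact. It uses firing rates that are exponential in the potential, and rectangular PSPs without delay. Leaky integrate-and-fire (LIF) neurons approximate it~\cite{Petrovici}. Delays can change the stationary distribution of a stochastic Ising network drastically~\cite{Zhang}.

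Kades and Pawlowski~\cite{KP} found that a self-interaction of strength proportional to $1/\epsilon$ drives the activation function of a Gaussian threshold neuron to the logistic function as $\epsilon\to0$. In their sign-dependent Ornstein-Uhlenbeck process the price is a switching rate that vanishes like $e^{-1/(2\epsilon)}$. They pointed to the resulting correlation times, and they asked whether nontrivial PSP shapes can be handled and whether an exact activation function suffices for an interacting network.

We keep their ingredients and change the readout: \emph{the state of a neuron is toggled when its potential rises through the threshold}. Such a neuron is a comparator followed by a flip-flop. Let $K(t)$ be the matrix of responses of the potentials to a step in the states, and let $C(t)$ be the covariance of the noise, which we take to be differentiable. The central condition is the \emph{matching relation}
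\begin{equation}\label{eq:match}
K(t)+C(t)=M\quad\text{for all }t\ge0,\qquad M=M^{\top}.
\end{equation}
The off-diagonal part of $M$ is $W$, and its diagonal contains the self-interactions. Under the regularity assumptions of Section~\ref{sec:model} we prove the following.
\begin{itemize}
\item A matched network samples~\eqref{eq:pi} exactly. No limit is taken and no exponential function is evaluated (Theorems~\ref{th:exact} and~\ref{th:mix}).
\item Any sufficiently smooth synaptic kernels with symmetric total weights can be matched, using a finite self-interaction and noise shared by connected neurons. Shapes and delays may differ between synapses, and between the two directions of one connection (Proposition~\ref{prop}).
\item Matching is necessary for exactness under all biases and update schedules. With independent noise sources, only rectangular PSPs without delay are exact in this sense (Theorem~\ref{th:nec}).
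\item For smooth kernels of finite duration, bounded degree and parameters, and toggle probability $1/2$, exactness costs at most a constant factor against Gibbs sampling, uniformly in $N$ (Theorem~\ref{th:speed}).
\end{itemize}

Equation~\eqref{eq:match} is a fluctuation-dissipation relation, and the closest earlier work is the generalized Glauber dynamics of Chen et al.~\cite{Chen}. By integrating out a bath of oscillators, they found that logistic flip rates with a memory kernel retain the Boltzmann distribution if colored noise with that kernel as covariance is added. Their memory between two spins is symmetric. New here are the exactness of a pure threshold rule, nonreciprocal kernels, the proof of convergence, the converse and the bound on correlation times. The balance of two Gaussian weights at a crossing point is the mechanism of electron transfer theory~\cite{Marcus,Zusman}. Shifting the diagonal of $W$ to obtain a covariance is the Hubbard-Stratonovich device, used for parallel sampling in~\cite{Martens}. Sampling binary variables by wall crossings of a Hamiltonian flow, with an energy test at each wall, goes back to~\cite{Pakman}. An approximate trade between noise correlations and weights was studied in~\cite{Bytschok}.

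The dynamics is defined in Section~\ref{sec:model}. Exactness is derived in Section~\ref{sec:exact}, its converse is stated in Section~\ref{sec:nec}, and correlation times are treated in Section~\ref{sec:speed}. Section~\ref{sec:app} gives applications and Section~\ref{sec:concl} the conclusions. The longer proofs are in the appendices.

\section{Toggle Dynamics}\label{sec:model}

\subsection{Definition}

Write $e_i$ for the $i$th unit vector and $z^i$ for the state $z$ with $z_i$ replaced by $1-z_i$. The membrane potentials are
\begin{equation}\label{eq:u}
u(t)=\beta+Mz(0)+\xi(t)+\sum_{0<t_k\le t}\sigma_kK(t-t_k)e_{i_k}.
\end{equation}
Here $\beta\in\R^N$ is a bias and $\xi$ is the noise. The $k$th toggle occurs at time $t_k$ and changes $z_{i_k}$ by $\sigma_k=\pm1$. Neuron $i$ \emph{spikes} at time $t$ if
\begin{equation}
u_i(t-)=0\quad\text{and}\quad u_i'(t-)>0.
\end{equation}
At each spike $z_i$ is toggled with a fixed probability $p\in(0,1]$, as decided by an independent coin. For $p=1$ the neurons are deterministic. The initial state is independent of the noise and the coins. We call this network the \emph{toggle Langevin machine}.

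If $K(0)=0$ and the synaptic kernel $G=K'$ is integrable, then~\eqref{eq:u} reads
\begin{equation}
u(t)=\beta+\int_0^\infty G(r)z(t-r)\,dr+\xi(t),
\end{equation}
with $z$ constant at negative times. An active period of a neuron thus produces a rectangular pulse filtered by $G$. We allow $K_{ij}(0)\ne0$ for $i\neq j$, in order to include the rectangular PSP $K_{ij}\equiv M_{ij}$. A jump across the threshold is not a spike.

A \emph{schedule} is a deterministic, piecewise constant choice of the set of enabled neurons. Spikes of the other neurons are ignored. Unless a schedule is mentioned, all neurons are always enabled.

\subsection{Standing assumptions}

\begin{itemize}
\item[(A1)] $K\in C^2([0,\infty))$, $K(t)\to M$ as $t\to\infty$, $K_{ii}(0)=K_{ii}'(0)=0$, and $\lambda_i:=M_{ii}>0$.
\item[(A2)] $\xi$ is a centered stationary Gaussian process. Its covariance $C(t)=\E\,\xi(t)\xi(0)^\top$ has a spectral density $S=\hat C$ with
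\[
s_-(1+\omega^2)^{-n}\mathbf 1\le S(\omega)\le s_+(1+\omega^2)^{-2}\mathbf 1
\]
for some $s_\pm>0$ and $n\ge2$.
\end{itemize}
By (A2), $C$ is twice continuously differentiable and tends to zero, and $\xi$ has $C^1$ paths. Any finite family of distinct values and derivatives of $\xi$ has a nondegenerate distribution.

Multiplying $u_i$ by a positive constant does not affect the spikes. We fix this constant by $C_{ii}(0)=\lambda_i$, and write $\varphi_i$ for the density of $\xi_i(0)$. Put
\begin{equation}
m(z)=\beta+Mz,\qquad W=M-\operatorname{diag}(\lambda),\qquad b=\beta+\lambda/2 .
\end{equation}
The network is \emph{matched} if~\eqref{eq:match} holds. For symmetric $M$, the distribution~\eqref{eq:pi} satisfies
\begin{equation}\label{eq:balance}
\pi(z)\,\varphi_i(m_i(z))=\pi(z^i)\,\varphi_i(m_i(z^i)).
\end{equation}
Indeed, for $z_i=0$ we have $m_i(z^i)=m_i(z)+\lambda_i$, and both $\pi(z^i)/\pi(z)$ and $\varphi_i(m_i(z))/\varphi_i(m_i(z^i))$ equal $\exp[m_i(z)+\lambda_i/2]$.

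In these units the sign-dependent Ornstein-Uhlenbeck process of~\cite{KP} has $\lambda_i=4/\epsilon$, $K(t)=M(1-e^{-t})$ and $C(t)=\operatorname{diag}(\lambda)e^{-|t|}$, with the readout $z=\Theta(u)$. It satisfies~\eqref{eq:match} on the diagonal only. Its potentials are not differentiable, so it does not itself fall under (A1) and (A2).

\section{Exact Boltzmann Sampling}\label{sec:exact}

\begin{theorem}\label{th:exact}
Consider a matched network with any $p\in(0,1]$ and any schedule. Almost surely there are finitely many spikes in each bounded time interval. If $z(0)$ has distribution $\pi$, then so does $z(t)$ for every $t$. If in addition all neurons are always enabled, the process $z(t)$ is stationary, and the mean number of toggles $z\to z^i$ per unit time is $p\,\pi(z)r_i(z)$, where
\begin{equation}\label{eq:rate}
r_i(z)=\frac1{2\pi}\sqrt{\frac{-C_{ii}''(0)}{\lambda_i}}\;\exp\left[-\frac{m_i(z)^2}{2\lambda_i}\right].
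\end{equation}
\end{theorem}

The process $z(t)$ is not Markovian, so the balance~\eqref{eq:balance} alone does not prove this. The point is that a toggle, together with all its future effects, maps one conditioned Gaussian measure exactly onto another.

\begin{proof}
\emph{The flux through the thresholds.} Let $\gamma$ be the law of $\xi$ on $C^1(\R,\R^N)$. On pairs $\omega=(z,x)$ of a state and a path, consider the measure $\mu=\pi\otimes\gamma$ and the shift $\theta_t(z,x)=(z,x(\cdot+t))$. Define
\[
\Sigma_i=\{(z,x):\ m_i(z)+x_i(0)=0,\ x_i'(0)>0\},\qquad \Sigma=\textstyle\bigcup_i\Sigma_i .
\]
Rice's formula with weights~\cite[Thm.~6.4]{AW}, extended from bounded continuous weights by a monotone class argument, states that for measurable $F\ge0$
\begin{equation}\label{eq:rice}
\E_\mu\!\!\sum_{\substack{0<t\le1\\ \theta_t\omega\in\Sigma_i}}\!\!F(\theta_t\omega)
=\nu_i(F):=\sum_z\pi(z)\,\varphi_i(m_i(z))\,\E\big[\xi_i'(0)^+F(z,\xi)\,\big|\,\xi_i(0)=-m_i(z)\big].
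\end{equation}
The measure $\nu_i$ is finite and gives mass $\pi(z)r_i(z)$ to the state $z$. By nondegeneracy, $\nu_i(\Sigma_j)=0$ for $j\neq i$. Put $\nu=\sum_i\nu_i$.

\emph{A toggle preserves the flux.} On $\Sigma_i$ define
\begin{equation}\label{eq:J}
J(z,x)=\big(z^i,\ x-\sigma\,C(\cdot)e_i\big),\qquad \sigma=1-2z_i .
\end{equation}
We have $m_i(z^i)=m_i(z)+\sigma\lambda_i$, $C_{ii}(0)=\lambda_i$ and $C_{ii}'(0)=0$. Hence $J$ is an involution of $\Sigma_i$ that leaves the slope $x_i'(0)$ unchanged. Given $\xi_i(0)=y$, the noise is $y\,C(\cdot)e_i/\lambda_i$ plus a process whose law does not depend on $y$. Subtracting $\sigma C(\cdot)e_i$ therefore maps the conditional law at $y=-m_i(z)$ to the one at $y=-m_i(z^i)$. Together with~\eqref{eq:balance}, this shows that $J$ preserves $\nu_i$.

\emph{The flow.} The measure $\gamma$ is ergodic because it has a spectral density. The visits of $\theta_t\omega$ to $\Sigma$ are thus almost surely locally finite and unbounded in both time directions. Let $\tau>0$ be the return time to $\Sigma$, and let $R=\theta_\tau$. We use three standard facts of Palm theory~\cite[Ch.~1]{BB}.
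\begin{itemize}
\item The map $R$ is invertible and preserves $\nu$.
\item The map $(\omega,t)\mapsto\theta_t\omega$ identifies $\nu\otimes dt$ on $\{0\le t<\tau(\omega)\}$ with $\mu$.
\item For any invertible measure-preserving map $\mathsf R$ of such a base, the flow that increases $t$ at unit speed and jumps from $(\omega,\tau(\omega))$ to $(\mathsf R\omega,0)$ preserves the product of the base measure with $dt$.
\end{itemize}
Adjoin to $\omega$ a sequence $c=(c_k)_{k\in\mathbb Z}$ of independent Bernoulli($p$) coins, and take
\[
\mathsf R(\omega,c)=\big(J^{c_1}R\omega,\ (c_{k+1})_k\big).
\]
This map is invertible and preserves the product of $\nu$ with the law of the coins. By Poincar\'e recurrence the return times along almost every orbit have an infinite sum in both directions. We obtain a flow $\T_t$, $t\in\R$, that preserves the product $\hat\mu$ of $\mu$ with the law of the coins.

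\emph{The flow is the network.} Started from $(z(0),\xi)$, the flow is at time $t$ in the point $(z(t),x_t)$ with
\begin{equation}\label{eq:xt}
x_t(r)=\xi(t+r)-\sum_{0<t_k\le t}\sigma_kC(t+r-t_k)e_{i_k}.
\end{equation}
By~\eqref{eq:match}, $m(z(t))+x_t(0)$ equals the right-hand side of~\eqref{eq:u}. The visits to $\Sigma_i$ are therefore the spikes of neuron $i$, and all statements without a schedule follow. To disable neuron $i$, replace $J$ by the identity on $\Sigma_i$. A schedule then gives a composition of flows that each preserve $\hat\mu$.
\end{proof}

The proof does not require $C(t)$ to be a symmetric matrix. This is why the two directions of a connection may have different shapes and delays.

\begin{theorem}\label{th:mix}
For a matched network and any $p\in(0,1]$, the flow $\T_t$ is mixing. In particular, from every initial state, the distribution of $z(t)$ converges to $\pi$, and the fraction of time spent in $z$ converges almost surely to $\pi(z)$.
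\end{theorem}

The proof is given in Appendix~\ref{app:mix}.

\section{Necessity of the Matching Relation}\label{sec:nec}

A Gibbs sampler preserves its target in whatever order the neurons are updated. For the toggle dynamics this property characterizes matching.

\begin{theorem}\label{th:nec}
Fix $p\in(0,1]$ and $K$, $C$ satisfying (A1) and (A2), with $M$ not assumed symmetric. The following are equivalent.
\begin{itemize}
\item[(i)] The network is matched.
\item[(ii)] For every $\beta\in\R^N$ there is a distribution $\pi_\beta$ with the following property. Under every schedule the dynamics is well defined, and $z(0)\sim\pi_\beta$ implies $z(t)\sim\pi_\beta$ for all $t$.
\end{itemize}
In this case $\pi_\beta$ is the Boltzmann distribution~\eqref{eq:pi}.
\end{theorem}

The proof is given in Appendix~\ref{app:nec}. Condition (ii) can also be read as a statement about long runs. Suppose that $K=M$ and $C=0$ beyond some time $L$. A pause of length $L$ then erases all memory, so under a periodic schedule with such pauses the states at their ends form a Markov chain. Condition (ii) asks that all these chains have a common stationary distribution.

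The theorem answers, for toggle neurons, the question of~\cite{KP} on activation functions. The diagonal of~\eqref{eq:match} makes every isolated neuron exactly logistic. The network needs the off-diagonal part as well. If the noise sources of different neurons are independent, that part reads $K_{ij}\equiv M_{ij}$. \emph{With independent noise, (ii) fails for every PSP other than the rectangular one without delay.} No change of the weights or the self-interactions can repair this.

\section{Correlation Times}\label{sec:speed}

We compare the network with the Gibbs sampler in which each neuron is redrawn from its conditional distribution at rate one. Let $P_i$ be the orthogonal projection in $L^2(\pi)$ that subtracts the conditional mean given all neurons except $i$. The generator of the Gibbs sampler is $-\sum_iP_i$. Its integrated autocorrelation time for a nonconstant observable $f$ of mean zero is
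\begin{equation}
\tau_{\rm G}(f)=\big\langle f,(\textstyle\sum_iP_i)^{-1}f\big\rangle_\pi\big/\Var_\pi f .
\end{equation}
Call $i\ne j$ \emph{neighbors} if $W_{ij}\neq0$ or $C_{ij}\not\equiv0$.

\begin{theorem}\label{th:speed}
Consider a matched network with $p=1/2$ such that
\begin{itemize}
\item each neuron has at most $\Delta$ neighbors, and $C(t)=0$ for $|t|\ge L$;
\item $C\in C^4$, and the entries of $b$, $W$, $C,C',\dots,C^{(4)}$ are at most $B$ in absolute value;
\item $\lambda_i\ge1/B$ and $-C_{ii}''(0)\ge1/B$ for all $i$.
\end{itemize}
There is a constant $A=A(\Delta,L,B)$, independent of $N$, such that for $z(0)\sim\pi$, every observable $f$ and every $T\ge1$,
\begin{equation}\label{eq:speed}
\Var\left[\frac1T\int_0^Tf(z(t))\,dt\right]\le\frac{A\,\big(1+\tau_{\rm G}(f)\big)}{T}\,\Var_\pi f .
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:speed}. No high-temperature condition is involved. For the Ising model on a lattice, for example, one constant serves all volumes and all inverse temperatures in a bounded interval, including the critical one. The estimator in~\eqref{eq:speed} is unbiased, so there is no accuracy parameter on which $A$ could depend.

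\section{Applications}\label{sec:app}

\subsection{Prescribed PSP shapes and delays}

Suppose that the hardware prescribes the kernels between different neurons, while the noise and the self-interaction can be chosen.

Fix $n\in\{2,3\}$ and a scalar covariance function $\rho$ with $\rho(0)=1$ and
\[
a(1+\omega^2)^{-n}\le\hat\rho(\omega)\le a'(1+\omega^2)^{-n},\qquad a>0 .
\]
For $n=2$ one can take $\rho(t)=(1+|t|)e^{-|t|}$ and $a=4$. For $n=3$ one can take $(1+|t|+t^2/3)e^{-|t|}$ times a smooth, compactly supported covariance function that equals one at zero. This product convolves the spectrum with a rapidly decreasing probability density, which preserves both bounds up to constants.

\begin{proposition}\label{prop}
For $i\neq j$ let $G_{ij}$ vanish on $(-\infty,0]$ and have integrable derivatives on $\R$ of orders $0,\dots,2n-1$. Assume $\int t|G_{ij}|\,dt<\infty$ and $\int G_{ij}=W_{ij}=W_{ji}$. For $t\ge0$ put
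\[
C_{ij}(t)=C_{ji}(-t)=\int_t^\infty G_{ij},\qquad\text{and let}\qquad \kappa_{ij}=\|(1-\partial_t^2)^nC_{ij}\|_{L^1}.
\]
Choose any $\lambda_i>a^{-1}\sum_{j\ne i}\kappa_{ij}$, and set $C_{ii}=\lambda_i\rho$ and $G_{ii}=-\lambda_i\rho'$ on $[0,\infty)$. Then $K(t)=\int_0^tG$ and $C$ satisfy (A1), (A2) and~\eqref{eq:match}.
\end{proposition}

\begin{proof}
The symmetry of $W$ makes $C_{ij}$ continuous at zero, and $C_{ij}'(t)=G_{ji}(-t)-G_{ij}(t)$. Hence $\kappa_{ij}<\infty$ and $|\hat C_{ij}(\omega)|\le\kappa_{ij}(1+\omega^2)^{-n}$. The matrix $(1+\omega^2)^n\hat C(\omega)$ is Hermitian, bounded and strictly diagonally dominant, uniformly in $\omega$. So $C$ is a covariance satisfying (A2). The other conditions hold by construction.
\end{proof}

Every Boltzmann machine can therefore be sampled exactly through any such synapses, however long their delays. The required $\lambda_i$ depends only on the synapses at neuron $i$. The noise is local as well. Splitting each diagonal entry among the neighbors writes $\hat C$ as a sum of positive semidefinite blocks of size one or two. Thus $\xi$ is a sum of independent sources, each feeding one neuron or one connected pair.

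Now take $n=3$, bounded degrees and biases, and kernels from a fixed finite list of compactly supported functions. With one sufficiently large common value of $\lambda_i$, the hypotheses of Theorem~\ref{th:speed} on $C$ hold uniformly in $N$.

\subsection{Alpha-shaped synapses}

If all synapses have the kernel $te^{-t}$ and no delay, the construction is explicit. Choose $\lambda$ so that $M$ is positive definite, and let
\begin{equation}
\left(1+\frac{d}{dt}\right)^2u(t)=\beta+Mz(t)+2M^{1/2}\eta(t),
\end{equation}
where $\eta$ is standard white noise. Then $C(t)=M(1+|t|)e^{-|t|}$ and $K=M-C$. A leaky membrane with a synaptic filter of the same time constant, read out by a comparator and a flip-flop, is an exact Boltzmann machine when driven by this noise. Any common self-interaction larger than $\|W\|_{\rm op}$ suffices.

\subsection{The error of the hard threshold}

The proof of Theorem~\ref{th:exact} also applies if crossings in both directions count as spikes, with $|\xi_i'(0)|$ in place of $\xi_i'(0)^+$. For $p=1$ and $K(0)=0$, the set on which $z=\Theta(u)$ is then invariant, and on this set the rule is the usual hard threshold. The restriction of $\mu$ to it has the marginal
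\[
\pi_{\rm hard}(z)\propto\pi(z)\,\mathbb P\big[\Theta(m(z)+\xi(0))=z\big].
\]
For one neuron with $\lambda=4/\epsilon$ this gives
\[
\frac{\pi_{\rm hard}(1)}{\pi_{\rm hard}(0)}=e^{b}\,\frac{\Phi(1/\sqrt\epsilon+\sqrt\epsilon\,b/2)}{\Phi(1/\sqrt\epsilon-\sqrt\epsilon\,b/2)},
\]
where $\Phi$ is the normal distribution function. This is the correction factor found in~\cite{KP}. The hard threshold never visits the Gaussian tails on the wrong side of the threshold. The toggle rule visits them with exactly the right weight.

\section{Conclusions and Outlook}\label{sec:concl}

Threshold neurons with differentiable Gaussian noise can sample Boltzmann distributions exactly at finite self-interaction, through smooth filtered and delayed synapses. The condition is the matching relation~\eqref{eq:match}. In the setting of Theorem~\ref{th:speed}, exactness costs at most a constant factor in correlation time.

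Several questions are not settled here. Our neuron has no reset and no refractory period, so the results do not apply to existing LIF circuits without a change of the readout. Theorem~\ref{th:nec} does not exclude that an unmatched network has a Boltzmann distribution for particular biases or for one particular schedule. The bound~\eqref{eq:speed} is proved for $p=1/2$, whereas for $p=1$ we have convergence without a rate. Finally, the constant in~\eqref{eq:speed} is not optimized, and its true dependence on the delays remains to be found.

\appendix

\section{Convergence to the Boltzmann distribution}\label{app:mix}

We prove Theorem~\ref{th:mix} by a version of Hopf's argument for mixing~\cite{Coudene}. Identities between functions hold almost everywhere.

\subsection{Reduction to past and future}

Let $U_tF=F\circ\T_t$ on $L^2(\hat\mu)$. Let $L^+$ be the subspace of functions of $z$, $x|_{[0,\infty)}$ and $(c_k)_{k\ge1}$. Let $L^-$ be the subspace of functions of $z$, $x|_{(-\infty,0]}$ and $(c_k)_{k\le0}$.

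The forward flow finds its spikes from the first set of data, and the backward flow from the second. Hence $U_{\pm t}L^\pm\subset L^\pm$ for $t\ge0$. The forward data at time $-t$ determine all toggles in $(-t,0]$, and so they determine $z$, $x|_{[-t,\infty)}$ and all coins used after time $-t$. Therefore $\bigcup_tU_tL^+$ is dense, and likewise $\bigcup_tU_tL^-$. Define
\[
\mathcal H^\pm=\bigcap_{t\ge0}U_{\pm t}L^\pm,\qquad \mathcal H=\mathcal H^+\cap\mathcal H^- .
\]
These spaces are invariant under all $U_t$.

If $F\perp\mathcal H^+$, the projection of $F$ onto $U_tL^+$ tends to zero as $t\to\infty$. Thus $\langle F,U_t\tilde F\rangle\to0$ for $\tilde F$ in the dense union, and hence for all $\tilde F$. In particular $\langle F,U_tF\rangle\to0$ as $|t|\to\infty$. Testing against the vectors $U_sF$ and their orthogonal complement shows that $U_tF\to0$ weakly as $|t|\to\infty$. The same holds if $F\perp\mathcal H^-$. The vectors with this property form a closed subspace, which consequently contains $\mathcal H^\perp$. It remains to show that $\mathcal H$ consists of constants.

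\subsection{Invariance under shifts of the path}

The Cameron-Martin space of $\gamma$ has the squared norm $(2\pi)^{-1}\int\hat h^*S^{-1}\hat h\,d\omega$, and translations by its elements preserve null sets~\cite[Ch.~2]{Bogachev}. By (A2) it contains the Sobolev space $H^n$ continuously. Its elements with compactly supported Fourier transform are dense and lie in $H^n$. Hence $C_c^\infty(\R,\R^N)$ is a dense subspace.

Let $F\in\mathcal H$. Since $F\in L^+\cap L^-$, it does not depend on the coins, and
\begin{equation}\label{eq:shift}
F(z,x+h)=F(z,x)
\end{equation}
for every $h\in C_c^\infty$ that vanishes near zero.

Now assume only $h(0)=0$. Let $0\le\chi\le1$ be smooth, supported in $(-1,1)$ and equal to one near zero, and put $h_\varepsilon=\chi(\cdot/\varepsilon)h$. By~\eqref{eq:shift}, $F(z,x+h)=F(z,x+h_\varepsilon)$. Consider the event
\[
|m_i(z)+x_i(r)|>\sup|h_\varepsilon|\quad\text{for all $i$ and all } r\in[0,\varepsilon].
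\]
On this event neither $x$ nor $x+h_\varepsilon$ produces a spike up to time $\varepsilon$, so $\T_\varepsilon$ acts on both as the shift. Write $F=\tilde F\circ\T_\varepsilon$ with $\tilde F=U_{-\varepsilon}F\in\mathcal H$. The function $h_\varepsilon(\cdot+\varepsilon)$ is supported in $(-\infty,0)$, so adding it does not change $\tilde F$. Hence $F(z,x+h_\varepsilon)=F(z,x)$ on the event. Its probability tends to one as $\varepsilon\to0$, which proves~\eqref{eq:shift} whenever $h(0)=0$.

These $h$ are dense in the subspace $\{h(0)=0\}$ of the Cameron-Martin space, which has finite codimension. Choose an orthonormal basis of that subspace among them. The path $x$ is determined by $x(0)$ and its independent Gaussian coordinates in this basis. By~\eqref{eq:shift}, $F$ does not depend on any finite set of these coordinates. Kolmogorov's zero-one law gives $F=F_0(z,x(0))$.

\subsection{The invariant space is trivial}

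For fixed $t>0$ we likewise have $U_tF=F_t(z,x(0))$. On the event that there is no spike in $(0,t]$,
\begin{equation}\label{eq:F0}
F_t(z,x(0))=F_0(z,x(t)).
\end{equation}
Condition on $x(0)=y$ and $x(t)=y'$. Take $y$ such that all components of $m(z)+y$ are positive, and $y'$ such that those of $m(z)+y'$ are nonzero. The straight path from $y$ to $y'$ has a $C^1$ neighborhood without upward crossings. This neighborhood has positive conditional probability, since the conditional law is quasi-invariant under all $h\in C_c^\infty$ with $h(0)=h(t)=0$.

The pair $(x(0),x(t))$ has a positive density. So~\eqref{eq:F0} gives $F_t(z,y)=F_0(z,y')$ for almost all such $y$ and almost all $y'$. It follows that $F$ depends on $z$ only, and the same applies to $U_tF$. Equation~\eqref{eq:F0} then gives $U_tF=F$. Thus $F(z(t))$ is almost surely constant in time. Every toggle $z\to z^i$ has positive rate by~\eqref{eq:rate}, so $F$ is constant.

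This proves mixing. Applying it to indicator functions of states gives the convergence of the distribution of $z(t)$ from each initial state. Birkhoff's theorem gives the convergence of time averages. \qed

\section{Derivation of the matching relation from exactness}\label{app:nec}

In Theorem~\ref{th:nec}, (i) implies (ii) by Theorem~\ref{th:exact}. Assume (ii). Fix $t>0$ and two neurons $i,j$, possibly equal.

\subsection{Short update windows}

Take $\eta<t$ small. For $k,l\in\{0,1\}$, enable $j$ on $(0,\eta]$ if $k=1$, enable $i$ on $(t,t+\eta]$ if $l=1$, and enable nothing else. Let $Z_{kl}$ be the final state. The four runs use the same initial state $z(0)\sim\pi_\beta$, the same noise and the same coin sequence for each window. By (ii), for every $f$,
\begin{equation}\label{eq:four}
\E\big[\mathbf 1_E\,(f(Z_{11})-f(Z_{10}))\big]=\E\big[\mathbf 1_E\,(f(Z_{01})-f(Z_{00}))\big],
\end{equation}
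where $E$ is the event that $j$, when enabled, spikes in the first window. Indeed, (ii) gives this identity without $\mathbf 1_E$, and outside $E$ the two integrands agree.

We compute both sides to order $\eta^2$. Toggles of one neuron have alternating signs. Summation by parts and (A1) thus give two estimates that do not depend on the number of toggles.
\begin{itemize}
\item Toggles in the first window change $(u_i,u_i')$ in the second window by
\[
(z_j(\eta)-z_j(0))\,(K_{ij}(t),K_{ij}'(t))+O(\eta).
\]
\item Within a window, the toggles of the enabled neuron change its own potential by $O(\eta^2)$ and its slope by $O(\eta)$.
\end{itemize}
Write $\xi$ as its linear regression on $X=(\xi_j(0),\xi_i(t))$ plus an independent remainder $\tilde\xi$. The norm $\|\tilde\xi\|$ in $C^1([0,2t])$ has all moments. Given $z(0)$, the integrands in~\eqref{eq:four} vanish for small $\eta$ unless $X$ lies within $O(\eta(1+\|\tilde\xi\|))$ of one of two fixed points. Near each point, rescale the deviation of $X$ by $\eta$.

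For almost every value of $\tilde\xi$ and of the rescaled deviation, the rescaled potential in each window converges in $C^1$ to a straight line with nonzero slope $v$. Such a line has exactly one spike for an interval of starting values of length $v^+$, and otherwise none. The rescaled domain has area $O((1+\|\tilde\xi\|)^2)$, so dominated convergence applies. The limits are expressed by
\begin{equation}\label{eq:I}
I_z(d,d')=\E\Big[\delta\big(m_j(z)+\xi_j(0)\big)\,\delta\big(m_i(z)+d+\xi_i(t)\big)\,\xi_j'(0)^+\,\big(d'+\xi_i'(t)\big)^+\Big],
\end{equation}
where the delta functions stand for the density of $X$ times the conditional expectation.

The same argument for a single window shows that the probability of $z\to z^i$ is $p\,\eta\,r_i(z)+o(\eta)$. So (ii) forces~\eqref{eq:balance} for $\pi_\beta$. This means that $\pi_\beta$ is positive and
\[
\log\frac{\pi_\beta(z+e_i)}{\pi_\beta(z)}=m_i(z)+\frac{\lambda_i}2\qquad(z_i=0).
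\]
Taking a second difference shows that $M$ is symmetric. Hence $\pi_\beta=\pi$.

For two windows, divide~\eqref{eq:four} by $\eta^2$ and let $\eta\to0$. The terms in which the first coin fails cancel. After relabeling the state between the windows as $z$, we obtain $p^2\sum_z(f(z^i)-f(z))Q(z)=0$, where
\[
Q(z)=\pi(z^j)\,I_{z^j}\big(\sigma K_{ij}(t),\sigma K_{ij}'(t)\big)-\pi(z)\,I_z(0,0),\qquad\sigma=2z_j-1 .
\]
Since $f$ is arbitrary, $Q(z)=Q(z^i)$ for all $z$ and $\beta$.

Put $D=K_{ij}+C_{ij}-M_{ij}$. The noise conditioned on $\xi_j(0)=-m_j(z^j)$ has the law of the noise conditioned on $\xi_j(0)=-m_j(z)$, plus $\sigma C(\cdot)e_j$. Also $m_i(z^j)=m_i(z)-\sigma M_{ij}$. With~\eqref{eq:balance} this yields
\begin{equation}\label{eq:Q}
Q(z)=\pi(z)\big[I_z(\sigma D,\sigma D')-I_z(0,0)\big].
\end{equation}
Here and below, $D$, $D'$ and $C_{ij}'$ are evaluated at $t$. We use the equation $Q(0)=Q(e_i)$ to show that $D=0$.

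\subsection{Evaluation for $i\neq j$}

Both states have $\sigma=-1$. For $z=ke_i$ with $k\in\{0,1\}$, we have $\pi(z)/\pi(0)=e^{k(\beta_i+\lambda_i/2)}$. Define
\[
\Psi(v,v')=\E\big[(v+\xi_j'(0))^+(v'+\xi_i'(t))^+\big]>0 .
\]
For real $\theta$, integrating over the two biases removes the delta functions in~\eqref{eq:I}:
\begin{align*}
\iint e^{\theta\beta_i}\frac{\pi(z)}{\pi(0)}I_z(-d,-d')\,d\beta_i\,d\beta_j
&=e^{k\lambda_i/2}\,\E\Big[e^{(\theta+k)(d-k\lambda_i-\xi_i(t))}\xi_j'(0)^+(\xi_i'(t)-d')^+\Big]\\
&=e^{\theta^2\lambda_i/2}\,e^{(\theta+k)d}\,\Psi\big((\theta+k)C_{ij}',-d'\big).
\end{align*}
The last step is a Gaussian change of mean. It uses that $\xi_i(t)$ has covariance $-C_{ij}'$ with $\xi_j'(0)$ and covariance zero with $\xi_i'(t)$. Thus $Q(0)=Q(e_i)$ implies that the continuous function
\[
\theta\mapsto e^{\theta D}\,\Psi(\theta C_{ij}',-D')-\Psi(\theta C_{ij}',0)
\]
has period one. It is therefore bounded.

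If $C_{ij}'=0$, boundedness forces $D=0$. Otherwise let $\theta C_{ij}'\to+\infty$. Since $\Psi(v,v')/v\to\E(v'+\xi_i'(t))^+>0$ as $v\to\infty$, the factor $e^{\theta D}$ must have a finite positive limit. Again $D=0$.

\subsection{Evaluation for $i=j$}

Put $\rho=C_{ii}/\lambda_i$, so that $\rho(t)<1$. The process $\zeta=\xi_i-\rho\,\xi_i(0)$ is independent of $\xi_i(0)$. Divide~\eqref{eq:Q} by $\pi(z)\varphi_i(m_i(z))$, which is the same for $z=0$ and $z=e_i$. With $m=m_i(z)$,
\[
\frac{I_z(d,d')}{\varphi_i(m)}=\E\Big[\delta\big(m(1-\rho(t))+d+\zeta(t)\big)\,\zeta'(0)^+\big(d'-m\rho'(t)+\zeta'(t)\big)^+\Big].
\]
Integrate over $\beta_i$, that is, over $m$. For $(d,d')=\sigma(D,D')$ the result is
\[
\E\big[\zeta'(0)^+\,(Y'(t)+\sigma V'(t))^+\big],\qquad Y=\frac{\zeta}{1-\rho},\quad V=\frac{D}{1-\rho}.
\]
The terms $I_z(0,0)$ give the same integral for both states. So this expectation is the same for $\sigma=1$ and $\sigma=-1$. It is strictly increasing in $\sigma V'(t)$, because $(\zeta'(0),Y'(t))$ has a positive density. Hence $V'(t)=0$ for every $t>0$. Since $V(t)\to0$ as $t\to\infty$, we conclude that $D=0$.

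This proves~\eqref{eq:match} for $t>0$, and continuity gives it at $t=0$. \qed

\section{Comparison with Gibbs sampling}\label{app:speed}

We prove Theorem~\ref{th:speed}. The letter $A$ denotes constants that depend only on $\Delta$, $L$ and $B$. Norms are those of $L^2(\pi)$ or $L^2(\mu)$. Let $\mathcal N_j$ consist of $j$ and its neighbors.

Take $f$ with mean zero, solve $\sum_iP_iw=f$, and put $w_i=P_iw$. Then
\[
\mathcal E:=\sum_i\|w_i\|^2=\langle f,w\rangle=\tau_{\rm G}(f)\|f\|^2 .
\]
We will write the time integral of $f$ as a sum of terms whose second moments are at most $AT(\mathcal E+\|f\|^2)$.

\subsection{A corrector}

For $\omega=(z,x)$ let $n_i$ be the measure that has an atom of size $x_i'(r)$ at each upward zero $r$ of $m_i(z)+x_i(r)$. By~\eqref{eq:rice}, its mean given $z$ is $q_i(z)\,dr$, where
\[
q_i(z)=-\tfrac12C_{ii}''(0)\,\varphi_i(m_i(z))\in[1/A,A].
\]
Define $a_i=w_i/q_i$, so that $\sum_i\|a_i\|^2\le A\mathcal E$. The function $\pi w_i$ changes sign under $z\to z^i$, and $\pi q_i$ is unchanged by~\eqref{eq:balance}. Hence
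\begin{equation}\label{eq:odd}
a_i(z^i)=-a_i(z).
\end{equation}

Let $\ell(r)=\min(1,2-r/L)$, and set
\[
g_i=\int_{(0,2L]}\ell(r)\,\big(n_i(dr)-q_i\,dr\big),\qquad
h_i=\frac1L\int_{(L,2L]}\big(n_i(dr)-q_i\,dr\big).
\]
Given $z$, these are centered functions of $x_i$ alone. Along the shift they satisfy
\begin{equation}\label{eq:cob}
g_i(\theta_t\omega)-g_i(\omega)=q_it-n_i((0,t])+\int_0^th_i(\theta_s\omega)\,ds .
\end{equation}

Since $C\in C^4$, the derivative $x_i'$ is almost surely absolutely continuous. It vanishes somewhere between any two upward zeros, so
\[
n_i((0,2L])\le|x_i'(0)|+\int_0^{2L}|x_i''(r)|\,dr .
\]
Under $\gamma$, and also under $\gamma$ conditioned on $x_j(0)=-m_j(z)$, the variables $x_i'(0)$ and $x_i''(r)$ are Gaussian with bounded mean and variance. Hence $g_i$ and $h_i$ have fourth moments at most $A$ under these laws. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:mom}
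\nu_j(a_i^2g_i^2)\le A\|a_i\|^2 .
\end{equation}

Put $\Gamma=\sum_ia_ig_i$ and $H=\sum_ia_ih_i$. Paths $x_i$ and $x_l$ are independent unless $l\in\mathcal N_i$. Therefore
\begin{equation}\label{eq:GH}
\|\Gamma\|^2+\|H\|^2\le A\mathcal E .
\end{equation}

Define two functions on $\Sigma$ by
\[
\alpha=\tfrac12(\Gamma-\Gamma\circ J),\qquad\tilde\alpha(z,x)=a_j(z)\,x_j'(0)\quad\text{on }\Sigma_j .
\]
Both are odd under $J$, the second by~\eqref{eq:odd}.

Let $\omega_t=(z(t),x_t)$, and let $\omega_k^-$ and $\omega_k^+$ be the points of $\Sigma$ before and after the coin of the $k$th spike. At that spike $\Gamma$ jumps by $\alpha(\omega_k^+)-\alpha(\omega_k^-)$. Between spikes we use~\eqref{eq:cob} and $\sum_ia_iq_i=f$. This gives the exact identity
\begin{equation}\label{eq:decomp}
\int_0^Tf(z(t))\,dt=\Gamma(\omega_T)-\Gamma(\omega_0)-\int_0^TH(\omega_t)\,dt+\sum_k(\alpha+\tilde\alpha)(\omega_k^-)-\sum_k\alpha(\omega_k^+),
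\end{equation}
where the sums run over the spikes in $(0,T]$.

\subsection{Estimates}

The boundary terms are controlled by~\eqref{eq:GH} and stationarity.

For the integral of $H$, note that $x_t(r)=\xi(t+r)$ for $r\ge L$ by~\eqref{eq:xt}. This part of the noise is independent of $z(0)$, the coins and $\xi|_{[0,t]}$. These data determine $z(t)$, and also $H(\omega_s)$ for $s\le t-2L$. Given them, $H(\omega_t)$ has mean zero. So $H(\omega_s)$ and $H(\omega_t)$ are uncorrelated for $|t-s|\ge2L$, and
\[
\E\Big(\int_0^TH(\omega_t)\,dt\Big)^2\le4LT\|H\|^2\le AT\mathcal E .
\]

The two sums are a forward and a backward martingale, as in~\cite{LZ}. Let $\chi\in L^2(\nu)$ be odd under $J$. Given $\omega_0$ and the earlier coins, the time of the $k$th spike is known, and $\omega_k^+$ is uniform on $\{\omega_k^-,J\omega_k^-\}$ because $p=1/2$. The terms $\chi(\omega_k^+)$ are thus martingale differences. Likewise, $(\omega_T,c)$ has law $\hat\mu$, so the backward flow from time $T$ uses fair coins that are independent of $\omega_T$. The terms $\chi(\omega_k^-)$ are thus martingale differences in reversed order. Hence
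\[
\E\Big(\sum_k\chi(\omega_k^\pm)\Big)^2=T\,\nu(\chi^2).
\]

Formula~\eqref{eq:rice} gives $\nu(\tilde\alpha^2)\le A\mathcal E$. It remains to bound $\nu(\alpha^2)$. On $\Sigma_j$, the map $J$ changes neither $m_i$ nor $x_i$ for $i\notin\mathcal N_j$. Therefore
\[
2\alpha=\sum_{i\in\mathcal N_j}\big(a_ig_i-(a_ig_i)\circ J\big)+\sum_{i\notin\mathcal N_j}\frac{w_i(z)-w_i(z^j)}{q_i(z)}\,g_i .
\]
By~\eqref{eq:mom} and the invariance of $\nu_j$ under $J$, the square of the first sum has $\nu_j$-integral at most $A\sum_{i\in\mathcal N_j}\|a_i\|^2$. The total over $j$ is at most $A\mathcal E$.

The paths $(x_i)_{i\notin\mathcal N_j}$ are independent of $x_j$, so given $z$ they keep their law under $\nu_j$. In the second sum the $g_i$ are thus centered, and uncorrelated unless they belong to equal or neighboring neurons. The conditional probabilities of $z_j$ are bounded below, which gives $|w_i(z)-w_i(z^j)|\le A|P_jw_i(z)|$. So the square of the second sum has $\nu_j$-integral at most $A\sum_{i\notin\mathcal N_j}\|P_jP_iw\|^2$.

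For $i\notin\mathcal N_j$ the projections $P_i$ and $P_j$ commute, and $\|P_jP_iw\|^2=\langle w_i,w_j\rangle$. Consequently
\[
\sum_j\sum_{i\notin\mathcal N_j}\|P_jP_iw\|^2=\|f\|^2-\sum_j\sum_{i\in\mathcal N_j}\langle w_i,w_j\rangle\le\|f\|^2+(\Delta+1)\mathcal E .
\]
Thus $\nu(\alpha^2)\le A(\mathcal E+\|f\|^2)$. Inserting these bounds into~\eqref{eq:decomp} proves~\eqref{eq:speed}. \qed

\end{document}
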